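# On the Computational Hardness of Query Learning in Few Rounds

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We ask how much computation an exact learner with membership queries (Angluin, 1988) needs in order to finish in few *rounds*. In one round, the learner submits a batch of queries and receives all their labels together. A batch may have any polynomial size.

**Computational Hardness.** A class can have polynomial query complexity and still admit no efficient learner. Servedio and Gortler (2004) obtained such a class from one-way functions. The tutorial of Bhattamishra (n.d.) gives a simpler construction and extends it to the assumption $\mathrm{NP}\not\subseteq\mathrm{RP}$. Its classes can be learned in two rounds: the first reads an instance of a search problem, and the second queries a solution. Their hardness therefore disappears once the learner has an NP oracle.

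In one sense this cannot be improved. Bshouty et al. (1996) showed that any class described by a circuit and having polynomial query complexity can be learned in randomised polynomial time with an NP oracle. Their learner is sequential, however. Does an NP oracle also let a learner keep the number of rounds small? If not, which oracle does?

**Result.** We construct a class $C_n^{\mathrm{ch}}$ that can be learned with polynomially many queries in three rounds, and in polynomial time in $n+1$ rounds. Unless the polynomial hierarchy collapses, no probabilistic polynomial-time learner with an NP oracle learns it in $n$ rounds (Thm. 3.3). Thus the oracle does not save even one round. If the learner is instead given a circuit describing the class, the same assumption gives a gap of $2$ rounds against $s^{1-\varepsilon}$, for inputs of length $s$ and any fixed $\varepsilon>0$.

We then determine how far this hardness can be pushed. Suppose a probabilistic polynomial-time learner is given a circuit describing a class that is learnable in $k$ rounds with polynomially many queries, and must itself finish in $k$ rounds. Theorem 4.1 identifies the oracle it needs, up to randomised reductions.

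| Number of rounds | Necessary and sufficient oracle |
|---|---|
| $k=1$ | $\mathrm{NP}$ |
| any fixed $k\ge2$ | $\Sigma_2^p$ |
| $k$ given in the input | $\mathrm{PSPACE}$ |

The lower bound in the first row is the tutorial's argument. Each further round adds two quantifiers to the definition of a learning strategy, so one might expect the hardness to climb the polynomial hierarchy. The second row shows that it stops at the second level for every fixed $k$. All our lower bounds allow improper hypotheses.

**Approach.** Each target hides a chain of pointers, and following a pointer takes one round. A learner can save a round by predicting a pointer. We arrange that each pointer has at most one value worth predicting, because any other value, once seen, lets the learner open a shortcut to the whole target. Opening a shortcut is an NP search problem. Finding the value that has *no* shortcut is a $\Sigma_2^p$ search problem.

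For the upper bound, we show that a class needing more than $k$ rounds contains a small tree of concepts that certifies this. An NP oracle can check such a tree, whatever its depth.

**Earlier Work.** Köbler and Lindner (2000) use a $\Sigma_2^p$ oracle for deterministic polynomial-time exact learning, without preserving rounds. Bshouty (1997) studies parallel exact learning of particular classes. Aaronson (2006) limits the parallelism of a learner's calls to the NP oracle, which we leave unrestricted. Blanc et al. (2025) derive tradeoffs between time and samples from NP-hardness. We know of no earlier classification of the computation needed to preserve rounds.

We borrow several techniques. Our shortcuts are a form of the cheat sheets of Aaronson et al. (2016), also used in exact learning by Arunachalam et al. (2026). The advice argument in Theorem 3.3 is that of Krajíček et al. (1991) for student–teacher games; Ježil and Tsintsilidas (2026) prove round hierarchies for those games. The last step of Section 4.3 follows Cai and Hemachandra (1991).

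## 2 Background and Preliminaries

### 2.1 Exact learning in rounds

A class $C\subseteq\{0,1\}^{\mathcal X}$ is *$(k,q)$-learnable* if a deterministic learner with unlimited computation identifies every target in at most $k$ rounds of at most $q$ queries each. For $k=0$, this means $|C|\le1$.

A probabilistic learner *learns* $C$ if, for every target, with probability at least $2/3$ it outputs a hypothesis equal to the target as a function. We abbreviate probabilistic polynomial time to PPT. Learners are clocked, so their time and round bounds hold whatever answers they receive. Calls to a computational oracle do not count as rounds.

A Boolean circuit $E$ with $a+b$ inputs *describes* the class
$$C_E=\{E(r,\cdot):r\in\{0,1\}^a\}$$
over $\mathcal X=\{0,1\}^b$. We write $|E|\ge a+b$ for the length of its encoding.

**Definition 2.1** (Round-preserving learner)**.** A round-preserving learner is a PPT learner that receives $(E,1^k,1^q)$, uses at most $k$ rounds, and learns $C_E$ whenever $C_E$ is $(k,q)$-learnable. It may ask more than $q$ queries per round. A round-preserving learner *for a fixed $k$* need only handle that value of $k$, and its polynomial time bound may depend on $k$.

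We use the following observation from Bhattamishra (n.d., proof of Thm. 3.2).

**Lemma 2.2.** *Suppose $\mathcal A$ learns a class containing distinct concepts $c$ and $c'$. On target $c$, with probability at least $1/3$, it queries a point where $c$ and $c'$ differ.*

*Proof.* Run $\mathcal A$ on both targets with the same coins. Both runs succeed with probability at least $1/3$. Their outputs then differ, so some query received different answers. The first such query occurs in both runs. □

### 2.2 Complexity background

An *$m$-formula* is a circuit $\varphi(u,x)$ with $u,x\in\{0,1\}^m$ and at most $m^3$ gates. A *witness* of $\varphi$ is a string $u$ such that $\varphi(u,x)=1$ for every $x$. Deciding whether a witness exists is $\Sigma_2^p$-complete.

Our main assumption is $\Sigma_2^p\not\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. If it fails, the polynomial hierarchy equals $\Sigma_3^p$, by the theorem of Karp and Lipton (1980) relative to SAT.

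**Lemma 2.3.** *Let $A$ be an oracle with $\mathrm{NP}\subseteq\mathrm{BPP}^A$. Suppose that, for all large $m$, a PPT algorithm with oracle $A$ maps each $m$-formula having exactly one witness to a list that contains the witness with probability at least $1/4$. Then $\Sigma_2^p\subseteq\mathrm{BPP}^A$. If the algorithm takes polynomial advice depending only on $m$, then $\Sigma_2^p\subseteq\mathrm P^A/\mathrm{poly}$.*

*Proof.* By padding, assume that the given formula has at most $m$ gates. Following Valiant and Vazirani (1986), conjoin a random system of affine equations in $u$, using $O(m^2)$ gates. This creates no witnesses. If there was a witness, exactly one remains with probability $\Omega(1/m)$.

Run the algorithm on the new formula and test whether any entry of its list is a witness. Each test is a coNP question, so it can be answered with negligible error using $A$. Repeating the procedure $O(m)$ times decides the instance. When advice is allowed, we can amplify further and include the coins in the advice. □

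We also need two published results.

**Fact 2.4** (Bellare et al., 2000)**.** *Given a circuit accepting a nonempty set $U$, a PPT algorithm with an NP oracle either reports failure or outputs a uniformly random element of $U$. The failure probability can be made exponentially small.*

The proof relativises, so a $\Sigma_2^p$ oracle suffices if the circuit has SAT gates. The second result is the arithmetisation behind $\mathrm{IP}=\mathrm{PSPACE}$.

**Fact 2.5** (Shamir, 1992; Shen, 1992)**.** *Let $\Psi$ be a quantified Boolean formula of sufficiently large length $n$, and let $\mathbb F=\mathrm{GF}(2^n)$. There are efficiently computable $t,d\le\mathrm{poly}(n)$ and values $\mathrm{val}(\sigma)\in\mathbb F$, indexed by sequences $\sigma$ of at most $t$ field elements, with the following properties.*

1. *The value of the empty sequence is the truth value of $\Psi$.*
2. *If $|\sigma|=t$, then $\mathrm{val}(\sigma)$ is computable in polynomial time from $\Psi$ and $\sigma$.*
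3. *If $|\sigma|<t$, then $g_\sigma(\rho):=\mathrm{val}(\sigma\rho)$ is a polynomial in $\rho$ of degree at most $d$. Moreover, $\mathrm{val}(\sigma)=G(\Psi,\sigma,g_\sigma)$ for a fixed polynomial-time function $G$, with polynomials given by their coefficients.*

In the protocol, $\sigma$ lists the verifier's challenges so far, and $g_\sigma$ is the honest prover's next message.

## 3 A Concept Class That Is Hard to Learn in Few Rounds

We first define a general family of chain classes and the instance $C^{\mathrm{ch}}$. We then give the few-round learner, followed by the lower bound.

### 3.1 The Concept Class $C^{\mathrm{ch}}$

A *chain class* is specified by positive block lengths $m_1,\dots,m_R$ and a circuit $\mathrm{Ref}(u,x)$. Its concepts are indexed by sequences $y=(y_1,\dots,y_R)$ with $y_j\in\{0,1\}^{m_j}$. We write $y_{\le j}$ for the first $j$ blocks.

**Instance Space.** A *path* is a sequence $u=(u_1,\dots,u_j)$ of blocks of lengths $m_1,\dots,m_j$, where $0\le j<R$. It is *refutable* if $\mathrm{Ref}(u,x)=1$ for some $x$. For every path $u$ with $j$ blocks, the instance space contains

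- *pointer points* $(0,u,i)$, for $1\le i\le m_{j+1}$;
- *shortcut points* $(1,u,x,i)$, for every $x$ and $1\le i\le m_1+\dots+m_R$.

Points are encoded as bit strings of a common length. Strings that encode no point always have label $0$.

**Concept Class.** If $u$ is not a prefix of $y$, then $c_y$ is zero on all points with path $u$. If $u=y_{\le j}$, then
$$c_y(0,u,i)=\text{bit } i\text{ of }y_{j+1},\qquad c_y(1,u,x,i)=\mathrm{Ref}(u,x)\cdot(\text{bit } i\text{ of }y).$$
A circuit describing this class can be built in polynomial time from the block lengths and $\mathrm{Ref}$.

To *read at $u$* is to query all pointer points with path $u$. Reading at the empty path gives $y_1$, reading at $(y_1)$ gives $y_2$, and so on. Every chain class is therefore learnable in polynomial time in $R$ rounds. An unbounded learner that knows a refutable prefix of $y$ can finish in one more round by using the shortcut points.

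For a tuple $\Phi=(\varphi_1,\dots,\varphi_n)$ of $m$-formulas, let $C_\Phi$ be the chain class with $R=n+1$ blocks of $m$ bits and
$$\mathrm{Ref}\big((u_1,\dots,u_j),x\big)=1\iff j\ge1\text{ and }\varphi_j(u_j,x)=0.$$
Call $\Phi$ *admissible* if each $\varphi_j$ has at most one witness.

To obtain a single class, take $m=n$ and add $\mathrm{poly}(n)$ address points, as in the tutorial. The class $C_n^{\mathrm{ch}}$ has one concept for every admissible $\Phi$ and every $c\in C_\Phi$. This concept spells out $\Phi$ on the address points and equals $c$ elsewhere. It is learnable in polynomial time in $n+1$ rounds, since the address can be read together with $y_1$.

### 3.2 Few Rounds Suffice

**Proposition 3.1.** *If $\Phi$ is admissible, then $C_\Phi$ is $(2,(n+1)m)$-learnable. Consequently, $C_n^{\mathrm{ch}}$ is $(3,\mathrm{poly}(n))$-learnable.*

*Proof.* Let $t\le n$ be largest such that $\varphi_1,\dots,\varphi_t$ all have witnesses, and call these $w_1,\dots,w_t$. In the first round, read at all the paths $w_{\le0},\dots,w_{\le t}$.

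The first reading gives $y_1$. If $y_1=w_1$, the second gives $y_2$, and so on. The learner thus obtains $y_{\le j+1}$, where $j\le t$ is largest with $y_{\le j}=w_{\le j}$. If $j=n$, it knows $y$. Otherwise $y_{j+1}$ is not a witness of $\varphi_{j+1}$. The path $y_{\le j+1}$ is then refutable, and a second round reveals $y$.

For $C_n^{\mathrm{ch}}$, use one preliminary round to read $\Phi$. □

### 3.3 Hardness for Learners with an NP Oracle

We first show that a learner which saves a round must predict a block. Call a path $w=(w_1,\dots,w_{R-1})$ *safe* if none of its prefixes, including $w$ itself, is refutable.

Let $\mathcal A$ be a learner for a chain class, with running time $T$ and coins $\omega$. For $1\le j<R$, define a list $L_j$ by the following simulation.

1. Run $\mathcal A$ with coins $\omega$ for $j-1$ rounds. Answer pointer queries with path $w_{\le i}$, for $i\le j-2$, using the bits of $w_{i+1}$. Answer all other queries with $0$.
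2. Output the $j$-th block of every path queried in round $j$ that has at least $j$ blocks.

The list has at most $T$ entries. It is computed from the learner's input, $\omega$ and $w_1,\dots,w_{j-1}$, and does not use $w_j$.

**Lemma 3.2.** *Suppose $\mathcal A$ learns a chain class in $R-1$ rounds.*

*(a) For every safe path $w$,*
$$\Pr_\omega[\,w_j\in L_j\text{ for some }1\le j<R\,]\ge\tfrac13.$$

*(b) Let $w$ be a random safe path with $w_1$ fixed. Suppose each later block contains $\lambda$ uniform bits independent of the preceding blocks. Then $\Pr_\omega[w_1\in L_1]\ge\frac13-RT2^{-\lambda}$.*

*Proof.* Extend $w$ by the all-zero block to obtain $y$, and by the all-one block to obtain $y'$. Since $w$ is safe, $c_y$ and $c_{y'}$ vanish on all shortcut points. They differ exactly on the pointer points with path $w$. By Lemma 2.2, with probability at least $1/3$ the run on $c_y$ queries such a point. Fix coins for which this happens.

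Say that round $i$ is *ahead* if it contains a query whose path begins with $w_{\le i}$. There are at most $R-1$ rounds, so the round that queries $w$ is ahead. Let $j$ be the first round that is ahead.

In each round $i<j$, any queried path that is a prefix of $w$ has at most $i-1\le j-2$ blocks. The true answers in these rounds therefore equal the simulated answers. Hence the simulation reproduces the queries of round $j$, and $w_j\in L_j$. This proves (a).

For (b), each $j\ge2$ satisfies $\Pr[w_j\in L_j]\le T2^{-\lambda}$. Average (a) over $w$ and subtract these probabilities. □

**Theorem 3.3.** *Assume $\Sigma_2^p\not\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$, and fix $0<\varepsilon<1$. No PPT learner with an NP oracle does either of the following.*

*(a) It learns $C_n^{\mathrm{ch}}$ in $n$ rounds for all large $n$.*

*(b) Given $(E,1^q)$, it learns every $(2,q)$-learnable class $C_E$ in at most $(|E|+q)^{1-\varepsilon}$ rounds.*

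*Proof.* Suppose such a learner exists. We first derive a constant $c\ge1$ and a PPT learner $\mathcal A$ with an NP oracle that behaves as follows. For large $m$ and $n=m^c$, given any admissible tuple $\Phi$ of $n$ $m$-formulas, $\mathcal A$ learns $C_\Phi$ in $n=R-1$ rounds.

In case (a), take $c=1$ and answer the address queries from $\Phi$. In case (b), apply Proposition 3.1 with $q=(n+1)m$. The circuit for $C_\Phi$ compares blocks, evaluates $n$ formulas and selects a bit. Hence $|E|+q\le n\cdot\mathrm{poly}(m,\log n)$, for a polynomial independent of $c$. A sufficiently large $c$ gives $(|E|+q)^{1-\varepsilon}\le n$.

Let $U$ be the set of $m$-formulas with exactly one witness, and let $W\subseteq U$ be nonempty. Draw $\Phi$ uniformly from $W^n$. Its witnesses form a safe path $w$. By Lemma 3.2(a), some index $j$ satisfies
$$\Pr_{\Phi,\omega}[w_j\in L_j]\ge\frac1{3n}.$$
By averaging, we can fix $\omega$ and all $\varphi_i$ with $i\ne j$ so that this bound holds over $\varphi_j$ alone.

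Store $j$, $\omega$, the fixed formulas and the witnesses $w_1,\dots,w_{j-1}$ as one piece of advice. Given a formula $\varphi$, we can place it in position $j$ and compute $L_j$ in polynomial time with an NP oracle. This list contains the witness for at least a $1/(3n)$ fraction of the formulas in $W$.

Start with $W=U$, remove the formulas handled by this piece of advice, and repeat. After at most $3n\ln|U|+1=\mathrm{poly}(m)$ steps, none remain. The union of the resulting lists contains the witness of any given formula in $U$. Lemma 2.3 now gives $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$, a contradiction. □

## 4 The Computation Needed to Preserve Rounds

The next theorem shows that Theorem 3.3(b) is tight in two respects. Its two rounds cannot be reduced to one, and its oracle cannot be raised to $\Sigma_2^p$.

**Theorem 4.1.** *Let $A$ be any oracle. A round-preserving learner with oracle $A$ exists*

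*(a) for $k=1$ if and only if $\mathrm{NP}\subseteq\mathrm{BPP}^A$;*

*(b) for any fixed $k\ge2$ if and only if $\Sigma_2^p\subseteq\mathrm{BPP}^A$;*

*(c) for $k$ given in the input if and only if $\mathrm{PSPACE}\subseteq\mathrm{BPP}^A$.*

Section 4.1 proves the three "if" directions. Sections 4.2 and 4.3 prove the converses.

### 4.1 A $\Sigma_2^p$ Oracle Suffices for Any Fixed Number of Rounds

Fix $E$ and $q\ge1$, and put $M=6q(b+2)$. A point $x$ *splits* a collection of concepts if they do not all agree on $x$.

**Definition 4.2** (Obstacle)**.** An obstacle of depth $0$ is a triple $(r,r',x)$ with $E(r,x)\ne E(r',x)$. Its concepts are $E(r,\cdot)$ and $E(r',\cdot)$.

An obstacle of depth $j\ge1$ is a tuple $(O_1,\dots,O_M)$ of obstacles of depth $j-1$, with repetitions allowed, such that each point splits $O_i$ for fewer than $M/q$ indices $i$. Its concepts are those of $O_1,\dots,O_M$.

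A set $V\subseteq C_E$ *contains* an obstacle if it contains all its concepts.

An obstacle of depth $j$ is a string of $(2a+b)M^j$ bits. The condition at each internal node is a coNP statement about explicitly listed concepts. Obstacles of any depth can therefore be recognised with a SAT oracle, in time polynomial in their length and $|E|$. At depth $0$, no oracle is needed.

**Lemma 4.3.** *A $(j,q)$-learnable set contains no obstacle of depth $j$.*

*Proof.* For $j=0$, an obstacle has two distinct concepts. For $j\ge1$, suppose the set contains $(O_1,\dots,O_M)$. The learner's first batch splits fewer than $M$ of the $O_i$, so some $O_i$ is not split. All concepts of $O_i$ give the same answers to this batch. The concepts giving those answers form a $(j-1,q)$-learnable set that contains $O_i$, contradicting the induction hypothesis. □

**Proposition 4.4.** *Given $(E,1^k,1^q)$ with $C_E$ being $(k,q)$-learnable, a probabilistic learner with a $\Sigma_2^p$ oracle learns $C_E$ in $k$ rounds and time $(q|E|)^{O(k)}$. For $k=1$, an NP oracle suffices.*

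*Proof.* Let $V$ be the set of concepts consistent with the answers so far. We maintain the following invariant:

> When $j$ rounds remain, $V$ contains no obstacle of depth $j$.

It holds initially by Lemma 4.3. When no rounds remain, it says that $V$ consists of the target alone. An NP oracle then finds a consistent $r$, and we output $E(r,\cdot)$.

Suppose $j\ge1$ rounds remain. We build the next batch $S$ without making membership queries, starting from $S=\emptyset$. Let $U$ be the set of depth-$(j-1)$ obstacles contained in $V$ that no point of $S$ splits. While $U$ is nonempty, do the following.

1. Draw $O_1,\dots,O_M$ independently and uniformly from $U$.
2. Find a point $x$ that splits at least $M/q$ of them, and add it to $S$.

The point in step 2 exists, because otherwise $(O_1,\dots,O_M)$ would be an obstacle of depth $j$ in $V$. An NP oracle finds it. Membership in $U$ is decidable with a SAT oracle, so a $\Sigma_2^p$ oracle can test whether $U$ is empty and perform step 1 (Fact 2.4). When $j=1$, an NP oracle suffices for both tasks.

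Once $U$ is empty, query $S$. The concepts that remain consistent all agree on $S$, so they contain no obstacle of depth $j-1$. This restores the invariant.

It remains to bound the number of iterations. Suppose a point splits less than a $1/(2q)$ fraction of $U$. By the Chernoff bound, it splits at least $M/q$ of the samples with probability at most
$$e^{-M/(6q)}=e^{-(b+2)}.$$
There are $2^b$ points. Hence, conditional on the past, with probability at least $3/4$ the chosen point removes at least a $1/(2q)$ fraction of $U$.

Initially $|U|\le2^\ell$, where $\ell=(2a+b)M^{j-1}$. After $2q\ell$ such successful iterations, $|U|\le2^\ell e^{-\ell}<1$. The expected number of iterations is thus at most $3q\ell$. We abort a batch after $30kq\ell$ iterations. By Markov's inequality, the probability of aborting any of the $k$ batches is at most $1/10$. Sampling failures can be made negligible, and the total time is $(q|E|)^{O(k)}$. □

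When $k$ is part of the input, learning is a game with polynomially many moves of polynomial length. The learner chooses batches of $q$ points and an adversary chooses labels. The learner wins if all consistent $r$ define the same function at the end. A PSPACE oracle finds winning moves in this game.

In each case of Theorem 4.1, we can replace the oracle by a $\mathrm{BPP}^A$ algorithm with negligible error. This proves the three "if" directions.

### 4.2 Hardness for a Fixed Number of Rounds

Suppose a round-preserving learner with oracle $A$ exists for some fixed $k\ge1$. For any circuit $\psi$, the class described by $E(r,x)=r\wedge\psi(x)$ is $(1,1)$-learnable. If $\psi$ is satisfiable, Lemma 2.2 shows that on the all-zero target the learner queries a satisfying assignment with probability at least $1/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}^A$, which completes (a).

Now let $k\ge2$, and let $\varphi$ be an $m$-formula with exactly one witness $w_1$. Take the chain class with $R=k+1$ blocks of $m$ bits and
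$$\mathrm{Ref}(u,x)=1\iff u=(u_1)\text{ and }\varphi(u_1,x)=0.$$

This class is $(k,Rm)$-learnable. In the first round, read at the empty path and at $(w_1)$. If $y_1=w_1$, two blocks are now known, and $k-1$ further rounds give the rest. Otherwise $(y_1)$ is refutable, and the second round reveals $y$.

Extend $w_1$ by $k-1$ independent uniform blocks. The resulting path is always safe. By Lemma 3.2(b), for large $m$ the list $L_1$ contains $w_1$ with probability at least $1/4$. Computing $L_1$ requires only $\varphi$ and the oracle $A$. Lemma 2.3 gives $\Sigma_2^p\subseteq\mathrm{BPP}^A$, which completes (b).

### 4.3 Hardness for a Growing Number of Rounds

Suppose a round-preserving learner with oracle $A$ handles all $k$. Fix $\Psi$ and use the notation of Fact 2.5. We first show how to produce a short list containing $g_\sigma$, for any given $\sigma$ with $h:=t-|\sigma|\ge1$.

**The class.** Take a chain with $R=2h+2$ blocks. For $1\le i\le h$, block $2i-1$ holds a polynomial $p_i$ of degree at most $d$, and block $2i$ holds an element $\rho_i\in\mathbb F$. For $i\ge2$, block $2i-1$ also holds $n$ padding bits. The last two blocks have $n$ bits each. Write $\sigma_i=\sigma\rho_1\cdots\rho_i$, with $\sigma_0=\sigma$.

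The circuit $\mathrm{Ref}$ ignores $x$. It outputs $1$ exactly on the paths with $2h$ blocks that violate one of the equations
$$p_i(\rho_i)=G(\Psi,\sigma_i,p_{i+1})\quad(1\le i<h),\qquad p_h(\rho_h)=\mathrm{val}(\sigma_h).$$
By Fact 2.5, this circuit can be built in polynomial time.

**An unbounded learner saves a round.** The learner follows the chain and makes two kinds of guess.

- In the first round, it also reads at the path $(g_\sigma)$.
- When reading $\rho_i$, if $p_i\ne g_{\sigma_{i-1}}$, it also reads at each extension of the current path by a root of $p_i-g_{\sigma_{i-1}}$. There are at most $d$ roots.

A correct guess gives two blocks in one round, so the learner then finishes within $R-1$ rounds.

Suppose no guess is correct. Then $p_1\ne g_\sigma$, so there is a largest $i$ with $p_i\ne g_{\sigma_{i-1}}$. By maximality, the right side of the $i$-th equation is $\mathrm{val}(\sigma_i)=g_{\sigma_{i-1}}(\rho_i)$. Since $\rho_i$ was not guessed, this equation fails. The first $2h$ blocks are therefore refutable, and round $2h+1=R-1$ reveals the target. Hence the class is $(R-1,q)$-learnable, where $q=\mathrm{poly}(n)$ is $d+2$ times the total length of the blocks.

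**Obtaining a list.** Choose the $\rho_i$, the padding bits and block $2h+1$ uniformly and independently, and set $p_i=g_{\sigma_{i-1}}$. This gives a safe path with first block $g_\sigma$. Every later block contains $n$ fresh uniform bits. By Lemma 3.2(b), for large $n$ the list $L_1$ contains $g_\sigma$ with probability at least $1/4$.

The random path is used only in the analysis, since $L_1$ is computed from the learner's input and coins. By repetition, we obtain a polynomial-size list $\Lambda$ that contains $g_\sigma$ with probability at least $1-1/(10t)$.

**Deciding $\Psi$.** We compute $\mathrm{val}(\sigma)$ recursively. If $|\sigma|=t$, compute it directly. Otherwise obtain $\Lambda$ and choose $\rho$ at which the distinct polynomials in $\Lambda$ take distinct values. At most $d|\Lambda|^2$ field elements fail this condition, so such a $\rho$ can be found in polynomial time.

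One recursive call gives $\mathrm{val}(\sigma\rho)=g_\sigma(\rho)$. This identifies $g_\sigma$ within $\Lambda$, and applying $G$ gives $\mathrm{val}(\sigma)$. Starting from the empty sequence, we compute $t$ lists in total, and all contain the required polynomial with probability at least $9/10$. Thus $\mathrm{PSPACE}\subseteq\mathrm{BPP}^A$. This completes (c) and the proof of Theorem 4.1. □

## 5 Discussion

In the tutorial's classes, the learner must find a query that separates two concepts, which is an NP search problem. A learner with a second round must also anticipate which answers would leave it *without* a good next batch. This raises the cost to $\Sigma_2^p$. Any further constant number of rounds only makes the obstacles larger, and they can still be checked with an NP oracle. Their size grows exponentially with $k$, and Theorem 4.1(c) shows that a running time polynomial in $k$ would imply $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\Sigma_2^p}$.

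The addresses of $C^{\mathrm{ch}}$ range over admissible tuples, and admissibility is not known to be efficiently decidable. We do not know whether Theorem 3.3(a) holds, under the same assumption, for a constant-round class described by a uniform circuit family. Theorems 3.3(b) and 4.1 are unaffected, since there the learner receives an explicit circuit for the whole class.

Finally, Theorem 4.1(c) concerns learners that use no extra rounds. It remains open whether, for growing $k$, a polynomial-time learner with a $\Sigma_2^p$ oracle can always finish in $k^{O(1)}$ rounds.

## References

Scott Aaronson. Oracles are subtle but not malicious. In *Conference on Computational Complexity*, 2006.

Scott Aaronson, Shalev Ben-David, and Robin Kothari. Separations in query complexity using cheat sheets. In *Symposium on Theory of Computing*, 2016.

Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

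Srinivasan Arunachalam, Amin Shiraz Gilani, and Nikhil S. Mande. Optimal quantum-classical separations for exact learning. arXiv:2609.38073, 2026.

Mihir Bellare, Oded Goldreich, and Erez Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163(2):510–526, 2000.

Satwik Bhattamishra. On computational hardness in query learning. Tutorial, n.d.

Guy Blanc, Caleb Koch, Carmen Strassle, and Li-Yang Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

Nader H. Bshouty. Exact learning of formulas in parallel. *Machine Learning*, 26:25–41, 1997.

Nader H. Bshouty, Richard Cleve, Ricard Gavaldà, Sampath Kannan, and Christino Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52(3):421–433, 1996.

Jin-Yi Cai and Lane A. Hemachandra. A note on enumerative counting. *Information Processing Letters*, 38(4):215–219, 1991.

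Ondřej Ježil and Dimitrios Tsintsilidas. Parallelism and adaptivity in student-teacher witnessing. arXiv:2602.19934, 2026.

Richard M. Karp and Richard J. Lipton. Some connections between nonuniform and uniform complexity classes. In *Symposium on Theory of Computing*, 1980.

Johannes Köbler and Wolfgang Lindner. Oracles in $\Sigma_2^p$ are sufficient for exact learning. *International Journal of Foundations of Computer Science*, 11(4), 2000.

Jan Krajíček, Pavel Pudlák, and Gaisi Takeuti. Bounded arithmetic and the polynomial hierarchy. *Annals of Pure and Applied Logic*, 52:143–153, 1991.

Rocco A. Servedio and Steven J. Gortler. Equivalences and separations between quantum and classical learnability. *SIAM Journal on Computing*, 33(5):1067–1092, 2004.

Adi Shamir. IP = PSPACE. *Journal of the ACM*, 39(4):869–877, 1992.

Alexander Shen. IP = PSPACE: simplified proof. *Journal of the ACM*, 39(4):878–880, 1992.

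Leslie G. Valiant and Vijay V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.
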